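# How near-optimal is the Bayesian mean? Sharp bounds from pairwise fidelities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact worst case of the Bayesian mean estimator in every dimension $d$. If the best estimator has average fidelity $f$, then the mean achieves at least $f^2+(1-f)^2/(d-1)$, and every value between this and $f$ occurs. The proof shows that the super-fidelity bound of Kueng and Ferrie stays true when the super-fidelity is replaced by the fidelity itself. We obtain the best possible bound in terms of the mean state and the average fidelity of two independent samples. It is exact for qubits and for pure states, and it gives the optimal infidelity to within a factor of two. The super-fidelity bound, in contrast, can have the wrong rate of convergence. We also prove a dimension-free converse, which yields a Jung theorem for the Bures distance.

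## I. Introduction

A tomography experiment ends with an estimate of a quantum state, and that estimate is usually scored by its fidelity with the true state. Let $\mathcal S$ be the set of density matrices on $\mathbb C^d$, $d\ge2$, and write [1, 2]
$$F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2 .$$
For a distribution $\mathrm d\rho$ on $\mathcal S$, typically a posterior, the best possible score is
$$f_{\rm opt}=\max_{\sigma\in\mathcal S}\mathbb E_\rho[F(\rho,\sigma)].$$
In practice one reports the mean $\hat\rho=\mathbb E_\rho[\rho]$ [3], which scores
$$f_{\rm mean}=\mathbb E_\rho[F(\rho,\hat\rho)].$$

Kueng and Ferrie [4] bounded $f_{\rm opt}$ from above and found in simulations that $f_{\rm mean}$ comes close to their bound. Their tool is the *super-fidelity* [5],
$$G(\rho,\sigma)=\operatorname{Tr}(\rho\sigma)+\sqrt{1-\operatorname{Tr}\rho^2}\sqrt{1-\operatorname{Tr}\sigma^2}\ \ge\ F(\rho,\sigma).$$
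Their bound depends on the distribution through a single number. Let $\rho,\rho'$ be independent samples, and put
$$g_{\rm pair}=\mathbb E_{\rho,\rho'}[G(\rho,\rho')]=\operatorname{Tr}\hat\rho^2+\mathbb E_\rho\big[\sqrt{1-\operatorname{Tr}\rho^2}\big]^2 .$$
Then [4, Theorem 3] reads
$$f_{\rm opt}\le J_d(g_{\rm pair}),\qquad J_d(x):=\frac{1+\sqrt{(d-1)(dx-1)}}{d}.\tag{1}$$

This form suggests a question. Does (1) remain true with the smaller quantity
$$f_{\rm pair}=\mathbb E_{\rho,\rho'}[F(\rho,\rho')]$$
in place of $g_{\rm pair}$? Unlike $g_{\rm pair}$, this is the score of an actual estimator, the one that reports a random sample from the posterior. A positive answer would therefore turn the benchmark into a performance guarantee.

The obstacle is that (1) rests on $G$ being an inner product. The fidelity is not one, since a matrix of pairwise fidelities can have negative eigenvalues [6]. We show that the answer is nevertheless yes.

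## II. Summary of Results

The optimum $f_{\rm opt}$ is known explicitly for qubits [7], for pure states [4] and for commuting states [8]. For general distributions, the closest earlier work is by Afham, Kueng and Ferrie [9], who treat the root fidelity. Besides algorithms, they prove the *product bound*
$$\mathbb E_\rho\big[\sqrt{F(\rho,\sigma)}\big]^2\le\mathbb E_{\rho,\rho'}\big[\sqrt{F(\rho,\rho')}\big].$$
Applied to the states $\rho\otimes\rho$ and combined with concavity, it gives
$$f_{\rm opt}\le\sqrt{f_{\rm pair}}\le\sqrt{f_{\rm mean}}.\tag{2}$$
A guarantee of a factor two in infidelity is thus implicit in [9]. Our first two theorems give the sharp statements behind both (1) and (2). The third is an inequality in the opposite direction.

### A. The best bound from the mean and the pair fidelity

Let $r_1\ge\dots\ge r_d$ be the eigenvalues of $\hat\rho$, and write $y_+=\max(y,0)$. For $x\in[\operatorname{Tr}\hat\rho^2,1]$, let $\mu\in[0,r_2]$ solve
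$$2\sum_{i<j}(r_i-\mu)_+(r_j-\mu)_+=x-\operatorname{Tr}\hat\rho^2.\tag{3}$$
On this interval the left side decreases continuously and strictly from $1-\operatorname{Tr}\hat\rho^2$ to $0$, so $\mu$ exists and is unique. Define
$$\beta(\hat\rho,x):=r_1+\sum_{i\ge2}(r_i-\mu)_+ .$$
This function is strictly increasing in $x$. Since $\operatorname{Tr}(\rho\rho')\le F\le G\le1$, both $f_{\rm pair}$ and $g_{\rm pair}$ lie in its domain.

**Theorem 1.** *Every distribution on $\mathcal S$ satisfies*
$$f_{\rm opt}\le\beta(\hat\rho,f_{\rm pair})\le J_d(f_{\rm pair}).\tag{4}$$
*For every state $\hat\rho$ and every $x\in[\operatorname{Tr}\hat\rho^2,1]$, some distribution with mean $\hat\rho$ and $f_{\rm pair}=x$ attains the first bound.*

No function of $\hat\rho$ and $f_{\rm pair}$ can therefore improve on $\beta$. The theorem unites the pure-state solution and the mixed-state bound of [4].

**Corollary 1.** *The bound $\beta(\hat\rho,f_{\rm pair})$ equals $f_{\rm opt}$ if $d=2$ or if the distribution is supported on pure states. It is strictly smaller than the super-fidelity bounds*
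$$\max_{\sigma\in\mathcal S}\mathbb E_\rho[G(\rho,\sigma)]=\beta(\hat\rho,g_{\rm pair})\le J_d(g_{\rm pair})$$
*unless $f_{\rm pair}=g_{\rm pair}$. It is strictly smaller than $\sqrt{f_{\rm pair}}$ unless $f_{\rm pair}=1$.*

The bound can be tracked during an experiment. For fixed particles $\rho_j$ with weights $w_j$, the number $f_{\rm pair}=\sum_{j,k}w_jw_kF(\rho_j,\rho_k)$ is a fixed quadratic form in the weights. The weaker bound $\beta(\hat\rho,f_{\rm mean})$ needs only one fidelity per particle.

### B. The worst case of the mean

**Theorem 2.** *Every distribution on $\mathcal S$ satisfies*
$$f_{\rm opt}^2+\frac{(1-f_{\rm opt})^2}{d-1}\ \le\ f_{\rm pair}\ \le\ f_{\rm mean}\ \le\ f_{\rm opt}.\tag{5}$$
*The pairs $(f_{\rm opt},f_{\rm mean})$ that occur in dimension $d$ are exactly the pairs $(f,m)$ with*
$$\frac1d\le f\le1,\qquad f^2+\frac{(1-f)^2}{d-1}\le m\le f .$$
*The lower boundary is attained by distributions on pure states.*

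Equivalently,
$$1-f_{\rm mean}\le2(1-f_{\rm opt})-\frac d{d-1}(1-f_{\rm opt})^2 .$$
The largest possible loss $f_{\rm opt}-f_{\rm mean}$ is exactly $(d-1)/(4d)$. The left side of (5) is convex in $f_{\rm opt}$. Hence (5) also holds for the fidelities averaged over the data, for any prior and any measurement scheme.

### C. A converse

Abbreviate $\beta=\beta(\hat\rho,f_{\rm pair})$. From $\beta^2\le f_{\rm pair}\le f_{\rm opt}\le\beta$ we obtain
$$1-\beta\ \le\ 1-f_{\rm opt}\ \le\ 1-f_{\rm pair}\ \le\ 2(1-\beta).\tag{6}$$
The middle step says only that the best estimate is no worse than a random sample. At high fidelity it is better by a factor that does not tend to one with the dimension.

**Theorem 3.** *In every dimension, every distribution satisfies*
$$1-f_{\rm pair}\ \ge\ \tfrac{40}{39}\,f_{\rm opt}(1-f_{\rm opt}).\tag{7}$$
*No constant larger than $4-2\sqrt2\approx1.17$ can replace $40/39$ in all dimensions.*

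Consequently $1-f_{\rm opt}\le(1.95/f_{\rm opt})(1-\beta)$. We have not determined the best constant in (7).

## III. Two Tomography Experiments

The worst case in Theorem 2 occurs in a standard experiment. Take the Haar prior on pure states, and measure $N$ copies with the covariant measurement whose effects are proportional to $|\phi\rangle\langle\phi|^{\otimes N}$ [10]. The posterior mean is
$$\hat\rho=\frac{\mathbb 1+N|\phi\rangle\langle\phi|}{N+d}.$$
Here $f_{\rm opt}=(N+1)/(N+d)$, and $f_{\rm mean}=\operatorname{Tr}\hat\rho^2$ lies on the lower boundary for every $N$. The infidelity of the mean is $2-d/(N+d)$ times the optimal one.

The second experiment is one that [4] simulates for two qubits. The prior is the Bures measure. Each of $N$ copies is measured with the uniform POVM, whose outcome $\phi$ has density $d\langle\phi|\rho|\phi\rangle$ with respect to Haar measure.

**Theorem 4.** *For each $d\ge3$ there are constants $c,C>0$ such that, in this experiment and for all $N\ge1$,*
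$$\mathbb E_{\tt data}[1-\beta(\hat\rho,g_{\rm pair})]\le\frac CN,\qquad\mathbb E_{\tt data}[1-f_{\rm opt}]\ge\frac c{N^{3/4}}.$$

Both super-fidelity bounds thus underestimate the optimal infidelity by a factor that grows at least like $N^{1/4}$. By (6), Theorem 1 loses at most a factor of two.

The exponent $3/4$ is familiar from qubit tomography with fixed measurements [11], and two-point arguments near the boundary of $\mathcal S$ appear in [12]. The point here is that the super-fidelity misses this boundary effect once $d\ge3$.

## IV. Proofs

We use these standard facts [1, 2, 13]: $F$ is continuous, it is concave in each argument, it does not decrease under channels, and $\arccos\sqrt F$ is a metric. For positive semidefinite matrices of any trace, the Bures distance is given by
$$d_B(\rho,\sigma)^2=\operatorname{Tr}\rho+\operatorname{Tr}\sigma-2\|\sqrt\rho\sqrt\sigma\|_1=\min_{U\text{ unitary}}\|\sqrt\rho-\sqrt\sigma\,U\|_2^2 .$$

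### A. Proofs of Theorem 1 and Corollary 1

We split the fidelity into $\operatorname{Tr}(\rho\sigma)$ and a remainder, as in [5]. The main observation is that the remainder is itself a root fidelity, on the antisymmetric subspace of two copies. The product bound of [9] can then be applied to the remainder alone, while the linear term is kept exactly. We include the full argument.

**Lemma 1.** *For every distribution and every $\sigma\in\mathcal S$,*
$$\mathbb E_\rho[F(\rho,\sigma)]\le\operatorname{Tr}(\hat\rho\sigma)+\sqrt{f_{\rm pair}-\operatorname{Tr}\hat\rho^2}\,\sqrt{1-\operatorname{Tr}\sigma^2}.$$

*Proof.* Let $\wedge^2X$ denote the restriction of $X\otimes X$ to the antisymmetric subspace. This map is multiplicative and preserves positivity. If $X$ has singular values $s_i$, then $\wedge^2X$ has singular values $s_is_j$ with $i<j$.

Put $a_\rho=\sqrt2\,\wedge^2\!\sqrt\rho$, and let $s_i$ be the singular values of $\sqrt\rho\sqrt\sigma$. Then
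$$F(\rho,\sigma)-\operatorname{Tr}(\rho\sigma)=\Big(\sum_is_i\Big)^2-\sum_is_i^2=2\sum_{i<j}s_is_j=\|a_\rho a_\sigma\|_1.\tag{8}$$
In particular, $\|a_\sigma\|_2^2=1-\operatorname{Tr}\sigma^2$.

By continuity we may assume that the distribution has finite support. For each $\rho$, choose a unitary $U_\rho$ with $\operatorname{Tr}(U_\rho a_\rho a_\sigma)=\|a_\rho a_\sigma\|_1$, and set $K=\mathbb E_\rho[U_\rho a_\rho]$. By (8) and Cauchy–Schwarz,
$$\mathbb E_\rho[F(\rho,\sigma)]-\operatorname{Tr}(\hat\rho\sigma)=\operatorname{Tr}(Ka_\sigma)\le\|K\|_2\sqrt{1-\operatorname{Tr}\sigma^2}.$$
A second use of (8) gives
$$\|K\|_2^2=\mathbb E_{\rho,\rho'}\big[\operatorname{Tr}(U_\rho a_\rho a_{\rho'}U_{\rho'}^*)\big]\le\mathbb E_{\rho,\rho'}\big[\|a_\rho a_{\rho'}\|_1\big]=f_{\rm pair}-\operatorname{Tr}\hat\rho^2.\qquad\square$$

The right side of Lemma 1 is the objective function of [4] with a smaller coefficient. We maximize it without relaxing the constraint $\sigma\ge0$.

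**Lemma 2.** *Let $x\in[\operatorname{Tr}\hat\rho^2,1]$ and $q=\sqrt{x-\operatorname{Tr}\hat\rho^2}$. Then*
$$\max_{\sigma\in\mathcal S}\Big(\operatorname{Tr}(\hat\rho\sigma)+q\sqrt{1-\operatorname{Tr}\sigma^2}\Big)=\beta(\hat\rho,x)\le J_d(x).$$

*Proof.* Take $\mu$ from (3), and put $\omega=(\hat\rho-\mu\mathbb 1)_+$ and $\lambda=\operatorname{Tr}\omega$. Then
$$\lambda^2-\operatorname{Tr}\omega^2=q^2,\qquad\beta(\hat\rho,x)=\mu+\lambda .$$
Since $\hat\rho\le\mu\mathbb 1+\omega$, Cauchy–Schwarz bounds the objective by
$$\mu+\operatorname{Tr}(\omega\sigma)+q\sqrt{1-\operatorname{Tr}\sigma^2}\le\mu+\sqrt{\operatorname{Tr}\omega^2+q^2}=\mu+\lambda.$$

If $\lambda>0$, let $\sigma_0=\omega/\lambda$. If $\lambda=0$, then $\mu=r_1$, and we let $\sigma_0$ be the projector onto a top eigenvector of $\hat\rho$. In both cases
$$\operatorname{Tr}(\hat\rho\sigma_0)=\mu+\lambda\operatorname{Tr}\sigma_0^2,\qquad q=\lambda\sqrt{1-\operatorname{Tr}\sigma_0^2},\tag{9}$$
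so $\sigma_0$ attains $\mu+\lambda$.

Finally, for every $\sigma$ the objective equals
$$\frac1d+\operatorname{Tr}\Big[\Big(\hat\rho-\frac{\mathbb 1}d\Big)\Big(\sigma-\frac{\mathbb 1}d\Big)\Big]+q\sqrt{1-\operatorname{Tr}\sigma^2}.$$
By Cauchy–Schwarz this is at most $1/d+\sqrt{x-1/d}\,\sqrt{1-1/d}=J_d(x)$. $\square$

*Proof of Theorem 1.* The two lemmas give (4).

For attainment, keep the notation above and let $|b_i\rangle$ be the eigenvectors of $\hat\rho$. Draw $\sigma_0$ with probability $\lambda$, and $|b_i\rangle\langle b_i|$ with probability $\min(r_i,\mu)$. These probabilities sum to one, and the mean is $\hat\rho$.

The remainder (8) vanishes whenever one of the two states is pure. So (9) gives
$$f_{\rm pair}=\operatorname{Tr}\hat\rho^2+\lambda^2(1-\operatorname{Tr}\sigma_0^2)=x$$
and
$$\mathbb E_\rho[F(\rho,\sigma_0)]=\operatorname{Tr}(\hat\rho\sigma_0)+\lambda(1-\operatorname{Tr}\sigma_0^2)=\mu+\lambda.\qquad\square$$

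*Proof of Corollary 1.* Lemma 2 with $x=g_{\rm pair}$ gives the displayed formula. For $d=2$ one has $F=G$ [5], so the bound is exact. For pure states, $f_{\rm pair}=\operatorname{Tr}\hat\rho^2$, hence $\mu=r_2$ and $\beta=r_1=f_{\rm opt}$.

The first strict inequality holds because $\beta$ is strictly increasing in $x$. The second holds because $y=J_d(x)$ solves
$$y^2+\frac{(1-y)^2}{d-1}=x.\tag{10}$$
Thus $y<\sqrt x$ unless $x=1$. $\square$

### B. Proof of Theorem 2

The estimate $\mathbb 1/d$ shows that $f_{\rm opt}\ge1/d$. The left side of (10) is increasing for $y\ge1/d$, so (4) gives the first inequality in (5). The second follows from concavity of $F$, and the third holds by definition.

It remains to realize every pair. Fix $f\in[1/d,1]$ and consider two distributions.

- The distribution $\nu_0$ draws the vectors of an orthonormal basis with probabilities $f,\frac{1-f}{d-1},\dots,\frac{1-f}{d-1}$. It has $f_{\rm opt}=f$ and $f_{\rm mean}=f^2+(1-f)^2/(d-1)$.
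- The distribution $\nu_1$ draws $U\tau U^*$ with $U$ Haar random, where the state $\tau$ satisfies $(\operatorname{Tr}\sqrt\tau)^2/d=f$. By invariance and concavity, its mean $\mathbb 1/d$ is optimal. So $f_{\rm opt}=f_{\rm mean}=f$.

For $(s,t)\in[0,1]^2$, draw $\rho$ from $(1-s)\nu_0+s\nu_1$ and replace it by $(1-t)\rho+t\mathbb 1/d$. The resulting values $f_{\rm opt}(s,t)$ and $f_{\rm mean}(s,t)$ are continuous.

Since $f_{\rm opt}$ is convex in the distribution, $f_{\rm opt}(s,0)\le f$. Also $f_{\rm opt}(s,1)=1$. Increasing $t$ amounts to applying a further channel, so $f_{\rm opt}(s,t)$ is nondecreasing in $t$.

The compact set $\Lambda=\{(s,t):f_{\rm opt}(s,t)=f\}$ therefore meets each line $s=\text{const}$ in a nonempty interval. It is connected, because a partition of $\Lambda$ into two nonempty closed sets would project to such a partition of $[0,1]$. It contains $(0,0)$ and $(1,0)$. Hence $f_{\rm mean}$ takes every intermediate value on $\Lambda$. $\square$

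### C. Proof of Theorem 3

We first prove a statement about the Bures distance.

**Lemma 3.** *Let $\rho,\rho'$ be independent samples from a compactly supported distribution on positive semidefinite matrices. Put*
$$V=\min_{\sigma\ge0}\mathbb E_\rho[d_B(\rho,\sigma)^2],\qquad L=\mathbb E_{\rho,\rho'}[d_B(\rho,\rho')^2].$$
*Then $V\le\frac{39}{40}L$.*

The proof plays two candidates for $\sigma$ against each other. One is a single step of the barycenter iteration, started at a random sample. Its analysis in Step 1 is the known descent lemma [14, 15]. The other is $(\mathbb E_\rho\sqrt\rho)^2$, which is the commuting estimator of [9] before normalization. The identity in Step 2 is a form of the Araki–Yamagami inequality [16] with its remainder kept.

*Proof.* By continuity, assume finite support. Let $\delta=L-V$, $A=\sqrt\rho$ and $B=\sqrt{\rho'}$. For each pair choose a unitary $U$ such that $Z=A-BU$ satisfies $\|Z\|_2=d_B(\rho,\rho')$.

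*Step 1.* Fix $\rho$, and let $K=\mathbb E_{\rho'}[BU]$ and $\bar Z=\mathbb E_{\rho'}[Z]$. The polar decomposition of $K$ gives
$$d_B(\rho',KK^*)\le\|BU-K\|_2=\|Z-\bar Z\|_2 .$$
Hence $V\le\mathbb E_{\rho'}\|Z\|_2^2-\|\bar Z\|_2^2$. Averaging over $\rho$ yields
$$\mathbb E_\rho\|\bar Z\|_2^2\le\delta.\tag{11}$$

*Step 2.* Let $M=\mathbb E_\rho[A]$. The candidate $M^2$ gives
$$V\le\mathbb E_\rho\|A-M\|_2^2=\tfrac12\mathbb E_{\rho,\rho'}\|A-B\|_2^2.\tag{12}$$
Define
$$C=U^*BU,\qquad R=A-C,\qquad W=\mathbb 1-U,\qquad Y=WCW^* .$$
Then $Y\ge0$ and $Y=B+C-BU-U^*B$. Expanding both sides verifies the identities
$$A-B=Z+Z^*-(R+Y),\tag{13}$$
$$2\|Z\|_2^2-\|A-B\|_2^2=\|R\|_2^2+2\operatorname{Tr}(AY)=:h.$$
Both summands of $h$ are nonnegative. By (12),
$$\mathbb E_{\rho,\rho'}[h]\le2\delta.\tag{14}$$

*Step 3.* Since $U$ is unitary, $W^*W=W+W^*$. Therefore
$$\|Y\|_2^2=\|C^{1/2}W^*WC^{1/2}\|_2^2\le4\|C^{1/2}WC^{1/2}\|_2^2=4\operatorname{Tr}(CY).$$
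Substituting $C=A-R$ and completing the square gives
$$\|Y+2R\|_2^2\le4\operatorname{Tr}(AY)+4\|R\|_2^2\le4h.$$
Together with $\|R\|_2\le\sqrt h$, this implies $\|R+Y\|_2\le3\sqrt h$.

*Step 4.* Averaging (13) over $\rho'$ gives
$$A-M=\bar Z+\bar Z^*-\mathbb E_{\rho'}[R+Y].$$
Take root mean square norms over $\rho$. By Jensen's inequality, Step 3, (11), (12) and (14),
$$\sqrt V\le2\sqrt\delta+3\sqrt{2\delta}.$$
Thus $V\le(22+12\sqrt2)\,\delta\le39(L-V)$. $\square$

*Proof of (7).* Write $f=f_{\rm opt}$, let $\sigma_*$ be an optimal state, and put $c_\rho=\sqrt{F(\rho,\sigma_*)}$. Apply Lemma 3 to the random matrix $c_\rho^2\rho/f$, whose expected trace is one.

For $u\ge0$ and $\sigma\in\mathcal S$, Cauchy–Schwarz gives $\mathbb E_\rho[c_\rho\sqrt{F(\rho,\sigma)}]\le f$. Hence
$$\mathbb E_\rho\big[d_B(c_\rho^2\rho/f,\,u^2\sigma)^2\big]\ge1+u^2-2u\sqrt f\ge1-f.$$
So $V\ge1-f$, and the lemma yields
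$$\mathbb E_{\rho,\rho'}\big[c_\rho c_{\rho'}\sqrt{F(\rho,\rho')}\big]=f\Big(1-\frac L2\Big)\le f-\tfrac{20}{39}f(1-f).\tag{15}$$

The triangle inequalities for $\arccos\sqrt F$ on $\rho,\rho',\sigma_*$ give
$$\big(\sqrt{F(\rho,\rho')}-c_\rho c_{\rho'}\big)^2\le(1-c_\rho^2)(1-c_{\rho'}^2).$$
Expand the square, take expectations and insert (15):
$$f_{\rm pair}\le2f-\tfrac{40}{39}f(1-f)-f^2+(1-f)^2=1-\tfrac{40}{39}f(1-f).\qquad\square$$

*Proof of the limit on the constant.* Let $\Gamma_1,\dots,\Gamma_n$ be anticommuting Hermitian unitaries on $\mathbb C^{2k}$, with $n\ge2$. The projectors $P_i=(\mathbb 1+\Gamma_i)/2$ have rank $k$. They satisfy $P_iP_jP_i=P_i/2$ for $i\ne j$, and $(\sum_i\Gamma_i)^2=n\mathbb 1$. So for $i\ne j$ and every state $\tau$,
$$F(P_i/k,P_j/k)=\frac12,\qquad\frac1n\sum_i\operatorname{Tr}(P_i\tau)\le\frac12+\frac1{2\sqrt n}.\tag{16}$$

Take the uniform distribution on $\rho_i=(1-t)\oplus tP_i/k$, acting on $\mathbb C\oplus\mathbb C^{2k}$. Since $\sqrt{F(\rho_i,\rho_j)}\ge1-t+t/\sqrt2$, we have $1-f_{\rm pair}\le(2-\sqrt2)t$.

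Let $\sigma$ have diagonal blocks $1-s$ and $s\tau$. Measuring the projectors $1\oplus0$, $0\oplus P_i$ and their complement gives
$$F(\rho_i,\sigma)\le\Big(\sqrt{(1-t)(1-s)}+\sqrt{ts\operatorname{Tr}(P_i\tau)}\Big)^2\le1-t+t\operatorname{Tr}(P_i\tau).$$
By (16), $1-f_{\rm opt}\ge t(1-n^{-1/2})/2$. The estimate $1\oplus0$ shows that $f_{\rm opt}\ge1-t$. Therefore
$$\frac{1-f_{\rm pair}}{f_{\rm opt}(1-f_{\rm opt})}\le\frac{4-2\sqrt2}{(1-t)(1-n^{-1/2})}.$$
Let $t\to0$ and $n\to\infty$. $\square$

### D. Proof of Theorem 4

Under the Bures measure the eigenbasis is Haar random and independent of the eigenvalues. The eigenvalues have density proportional to [17]
$$\prod_i\lambda_i^{-1/2}\prod_{i<j}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i+\lambda_j}.\tag{17}$$
All constants below depend only on $d$.

*The upper bound.* Put $s(\rho)=\sqrt{1-\operatorname{Tr}\rho^2}$ and $v(\rho)=(\rho,s(\rho))$. The $v(\rho)$ are unit vectors with inner product $G$, so $1-g_{\rm pair}$ is the posterior variance of $v(\rho)$. Also $\beta(\hat\rho,g_{\rm pair})\ge g_{\rm pair}$ by Corollary 1. Thus every estimator $\sigma$ satisfies
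$$\mathbb E_{\tt data}[1-\beta(\hat\rho,g_{\rm pair})]\le\mathbb E_{\rho,\tt data}\|v(\rho)-v(\sigma)\|^2 .$$

The matrix $(d+1)|\phi\rangle\langle\phi|-\mathbb 1$ has expectation $\rho$ and squared Hilbert–Schmidt norm $d^2+d-1$. Let $\sigma$ be the point of $\mathcal S$ nearest to its sample average. Then
$$\mathbb E_{{\tt data}|\rho}\|\sigma-\rho\|_2^2\le\frac{d^2+d-1}N,\qquad|s(\sigma)-s(\rho)|\le\frac{2\|\sigma-\rho\|_2}{s(\rho)}.$$
It therefore suffices to show that $s(\rho)^{-2}$ is integrable under the prior.

Write the largest eigenvalue as $1-u$ and the others as $ux_2,\dots,ux_d$, with $\sum_ix_i=1$. Then $s(\rho)^2\ge u$. The Jacobian is $u^{d-2}$. Each pair factor in (17) is at most $1$, and it is at most $u$ when $2\le i<j$. So the density of $(u,x)$ is at most a constant times
$$u^{(d-1)^2/2-1}\prod_{i\ge2}x_i^{-1/2}.$$
For $d\ge3$, the function $1/u$ is integrable against this density.

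*The lower bound.* Fix a compact set $\mathcal K$, with nonempty interior, of probability vectors of length $d-1$ with strictly decreasing positive entries. For $\ell\in\mathcal K$ and a given eigenbasis, let $\rho_t$ have spectrum $((1-t)\ell,t)$. By (17), there are $t_0,c_1>0$ such that the prior density of $(\ell,t)$ is at least $c_1t^{-1/2}$ for $t\le t_0$. We may take $t_0\le1/2$.

Let $5\varepsilon\le t_0$, and pair $\rho_t$ with $\rho_{t+3\varepsilon}$ for $t\in[\varepsilon,2\varepsilon]$. The two states differ by $3\varepsilon$ in operator norm. Since $d\ge3$, we have $\rho_t\ge c_2\Pi$ for a projector $\Pi$ of rank two. The $\chi^2$-divergence between their outcome distributions on one copy is thus at most
$$\frac{9d\varepsilon^2}{c_2}\int\frac{\mathrm d\phi}{\langle\phi|\Pi|\phi\rangle}=\frac{9d(d-1)\varepsilon^2}{c_2}.$$
Here we used that $\langle\phi|\Pi|\phi\rangle$ has the $\mathrm{Beta}(2,d-2)$ distribution.

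Choose $\varepsilon=c_3/\sqrt N$ with $c_3$ small. The divergence for $N$ copies, $(1+\chi^2)^N-1$, is then at most $1$. So the two data distributions have total variation distance at most $1/2$.

For an estimate $\sigma$, let $y$ be its diagonal entry at the last eigenvector. The corresponding binary measurement gives
$$1-F(\rho_t,\sigma)\ge1-\sqrt{ty}-\sqrt{(1-t)(1-y)}\ge\tfrac12(\sqrt t-\sqrt y)^2 .$$
The infidelities of $\sigma$ with $\rho_t$ and $\rho_{t+3\varepsilon}$ therefore sum to at least
$$\tfrac14\big(\sqrt{t+3\varepsilon}-\sqrt t\big)^2\ge\tfrac14(\sqrt5-\sqrt2)^2\varepsilon\ge\varepsilon/6 .$$
For any estimator, the two expected infidelities then sum to at least $\varepsilon/12$. Integrating over the eigenbasis, $\ell$ and $t$ gives
$$\mathbb E_{\tt data}[1-f_{\rm opt}]\ge c_1(5\varepsilon)^{-1/2}\operatorname{vol}(\mathcal K)\,\frac{\varepsilon^2}{12}=cN^{-3/4}.\qquad\square$$

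## V. Geometric Interpretation of the Bounds

To a square matrix $A$ with $AA^*=\rho$, associate the vector
$$\Phi(A)=\big(AA^*,\ \sqrt2\,\wedge^2\!A\big).$$
By (8), this is a unit vector. Moreover, $F(\rho,\sigma)$ is the maximum of $\operatorname{Re}\langle\Phi(A),\Phi(B)\rangle$ over $BB^*=\sigma$, attained when $A^*B\ge0$. The first component has trace one, so all these vectors lie on a sphere of radius $\sqrt{(d-1)/d}$ about $(\mathbb 1/d,0)$. This is the radius of the covering ball in [4].

The super-fidelity results from replacing the second component of $\Phi$ by its length. For $d=2$ that component is a single number, and nothing is lost. For $d\ge3$ its direction matters, and Theorem 1 retains it.

The same sphere gives a packing bound. It has exactly the form of the Johnson bound [18] for codes over $d$ letters, with infidelity in the role of relative Hamming distance.

**Proposition 1.** *Suppose that $n$ states on $\mathbb C^d$ have pairwise fidelities at most $\alpha$, and that each has fidelity at least $\gamma\ge1/d$ with a common state. Then*
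$$n\Big(\gamma^2+\frac{(1-\gamma)^2}{d-1}-\alpha\Big)\le1-\alpha .$$

*Proof.* The uniform distribution on these states has $f_{\rm opt}\ge\gamma$ and $f_{\rm pair}\le\alpha+(1-\alpha)/n$. Apply (5). $\square$

Lemma 3 gives a covering bound. The passage from variances to Jung's theorem follows [19, 20].

**Proposition 2.** *In every dimension, a compact set of positive semidefinite matrices with Bures diameter $D$ lies in a Bures ball of radius $\sqrt{39/40}\,D$. No constant smaller than $\cos(\pi/8)$ works in all dimensions.*

*Proof.* The function $d_B(\rho,\sigma)^2$ is continuous, convex and coercive in $\sigma\ge0$. By the minimax theorem, the squared radius of the smallest enclosing ball is the maximum of $V$ over distributions on the set. Lemma 3 bounds this by $\frac{39}{40}D^2$.

The states $P_i/k$ in (16) have $D^2=2-\sqrt2$. Since $F(P_i/k,\tau)\le\operatorname{Tr}(P_i\tau)$, the uniform distribution on them has
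$$V=1-\max_\tau\mathbb E_i\big[\sqrt{F(P_i/k,\tau)}\big]^2\ge\tfrac12(1-n^{-1/2}),$$
where $\tau$ ranges over states. As $n\to\infty$, the resulting lower bound on $V/D^2$ tends to $(2+\sqrt2)/4=\cos^2(\pi/8)$. $\square$

## VI. Conclusion

The bound of Kueng and Ferrie holds with the fidelity in place of the super-fidelity. With the positivity constraint kept, it is the best bound available from the mean and the pair fidelity. It has the correct rate in every experiment, including one where the super-fidelity bound does not.

This settles how far from optimal the Bayesian mean can be. For each dimension and each value of the optimal fidelity, the worst case is a distribution on pure states, and its score is given by (5).

One constant remains undetermined. The best dimension-free factor in Lemma 3 lies between $\cos^2(\pi/8)\approx0.854$ and $39/40$. We conjecture that the lower value is correct, which would give the constant $4-2\sqrt2$ in Theorem 3.
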